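# Gaussian process regression: A short proof of optimality and robustness via plane waves

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression requires a correlation function, whose smoothness is seldom known. Wang and Jing (2022) bounded the prediction error under noisy observations when the imposed Matérn correlation function is smoother than the true one, and deduced the optimal rate for quasi-uniform designs. We give a short proof of their theorem. It rests on one estimate, for the error of the predictor on a plane wave. Integrating this estimate over frequencies controls the error due to the process, and integrating once more over the regularization parameter controls the error due to the noise. The resulting bound is stronger than the original: it does not involve the separation radius, and the correlation functions need not be Matérn. We also prove the matching lower bound for every design, with no assumption on eigenfunctions.

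## 1 Introduction

Gaussian process regression is a standard method of prediction in spatial statistics, computer experiments and machine learning (Stein, 1999; Rasmussen and Williams, 2006). The unknown function is modeled as a realization of a Gaussian process and is predicted by a weighted sum of noisy observations. The weights come from a correlation function chosen by the user, so one would like to know the cost of choosing it wrongly.

Let $m_0$ and $m$ be the smoothness of the true and the imposed correlation function, $d$ the dimension, and $n$ the sample size. The main theorem of Wang and Jing (2022, Theorem 4.3) is a high-probability bound on the squared $L_2$ error for Matérn correlation functions with $m\ge m_0$. For quasi-uniform designs and a suitable regularization parameter, it gives the rate $n^{-(2m_0-d)/(2m_0)}$. Its proof combines a pointwise bound on the conditional variance, an eigenvalue estimate for Matérn matrices, Gaussian concentration, and an empirical process analysis of kernel ridge regression.

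In this work, we prove the theorem without any of these four ingredients. The argument has three steps.

1. A stationary process is a superposition of plane waves. The fit to one plane wave solves a penalized least squares problem. Comparing it with two competitors, zero and the wave itself, bounds its error. We integrate this bound against the true spectral density.
2. The same bound, integrated against the *imposed* spectral density, controls the noise term through an exact differential identity.
3. Jensen's inequality turns the two mean square bounds into tail bounds.

The design enters only through a classical sampling inequality, which the earlier proof also uses and which we prove in full. Table 1 lists what the shorter argument gives.

| | Wang and Jing (2022) | This work |
|---|---|---|
| Correlation functions when $m>m_0$ | Matérn | algebraic spectral decay |
| Designs giving the optimal rate when $m>m_0$ | quasi-uniform | fill distance $O(n^{-1/d})$ |
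| Smoothness $m>d/2$ giving the optimal rate | $m\ge m_0$ | $m>m_0-d/2$ |
| Conditions for the lower bound | $m_0>d$, bounded eigenfunctions, fill distance $O(n^{-1/d})$ | $m_0>d/2$, any design |

*Table 1: Conditions under which the rate $n^{-(2m_0-d)/(2m_0)}$ is established.*

The paper is organized as follows. Section 2 reviews earlier work, and Section 3 sets out the model and the conditions. Section 4 states the results. Section 5 compares the two proofs, and Section 6 concludes. All proofs are in the appendices. Appendices B, C and F contain the complete proof of the upper bound.

## 2 Related literature

We group earlier work by whether the truth is random or deterministic, and indicate the ideas we borrow. Results of Wang and Jing (2022) are numbered as in the arXiv version of July 2022.

### 2.1 Gaussian process modeling

For noiseless data, rates under misspecified correlation functions were obtained by Wang, Tuo and Wu (2020) and Tuo and Wang (2020). For noisy data on an interval, Ritter (1996) determined the order of the average-case error and showed that smoothing splines are almost optimal. The closest work is Wang and Jing (2022), and we know of no other proof of their theorem.

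We keep their decomposition of the error into a process term and a noise term. The spectral formula for the mean squared error, which they also use, is classical (Stein, 1999). Writing a spatially averaged error as the integral of an error kernel against a spectrum is familiar from sampling on lattices (Blu and Unser, 1999). Our lower bound is a standard bump function argument, combined with a linear version of the van Trees inequality (Gill and Levit, 1995).

### 2.2 Deterministic function reconstruction

**Scattered data approximation.** Sampling inequalities go back to Madych and Potter (1985). Our proof of Lemma B.1 follows the usual norming set method (Jetter, Stöckler and Ward, 1999; Wendland, 2004, Chapter 3), and we claim no novelty for it. For targets rougher than the kernel, the bounds of Narcowich, Ward and Wendland (2006) and Wynne, Briol and Girolami (2021) depend on the separation radius.

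**Kernel ridge regression.** Wendland and Rieger (2005) bounded the error of a penalized fit by comparing it with the target and applying a sampling inequality. Sanz-Alonso and Yang (2023, Lemmas 3.9 and 3.10) state this accuracy bound together with a stability bound. Our Proposition 4.1 amounts to these two bounds for a plane wave. Sanz-Alonso (2026) gives sharp risk bounds for deterministic targets on the torus with quasi-uniform designs. The derivative formula in our treatment of the noise is the known one for the value function of Tikhonov regularization (Kunisch and Zou, 1998; Ito and Takeuchi, 2009).

Our contribution is the observation that the plane wave estimate alone controls both error terms in the Gaussian process problem.

## 3 Preliminaries

### 3.1 Problem settings

We observe
$$
y_k=Z(x_k)+\epsilon_k,\qquad k=1,\dots,n,
$$
on a fixed design $X=\{x_1,\dots,x_n\}\subset\Omega\subset\mathbb R^d$. Here $Z$ is a measurable version of a centered stationary Gaussian process with covariance $\sigma^2\Psi(x-x')$. The errors $\epsilon_k$ are i.i.d. with mean zero and variance $\sigma_\epsilon^2$, and $\sigma,\sigma_\epsilon>0$.

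The user imposes a correlation function $\Phi$ in place of $\Psi$. Both functions are continuous and integrable. Put $r_m(x)=(\Phi(x-x_k))_k$ and $R_m=(\Phi(x_j-x_k))_{jk}$. For $\mu>0$, define
$$
u_\mu(x)=(R_m+\mu I_n)^{-1}r_m(x),\qquad S_\mu g(x)=u_\mu(x)^Tg(X),
$$
where $g(X)=(g(x_1),\dots,g(x_n))^T$. With $Y=(y_k)_k$ and $\epsilon=(\epsilon_k)_k$, the predictor with regularization parameter $\mu_m$ is $\hat f_G=u_{\mu_m}^TY$. Its error is
$$
Z-\hat f_G=(Z-S_{\mu_m}Z)-u_{\mu_m}^T\epsilon. \tag{3.1}
$$

### 3.2 Notation and conditions

We write $e_\omega(x)=e^{i\omega^Tx}$ for a plane wave, $\|g\|_n^2=n^{-1}\sum_k|g(x_k)|^2$ for the empirical norm, and $\mathcal F(g)(\omega)=(2\pi)^{-d/2}\int g(x)e^{-i\omega^Tx}dx$ for the Fourier transform. The fill distance and separation radius are
$$
h_n=\sup_{x\in\Omega}\min_k\|x-x_k\|_2,\qquad q_n=\tfrac12\min_{j\ne k}\|x_j-x_k\|_2 .
$$
The conditions below are those of Wang and Jing (2022), except that we do not need a Lipschitz boundary.

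- **(C1)** The set $\Omega$ is compact and nonempty. There are $\alpha\in(0,\pi/2)$ and $\mathcal R>0$ such that each $x\in\Omega$ is the vertex of a closed cone of half-angle $\alpha$ and radius $\mathcal R$ contained in $\Omega$.
- **(C2)** For some $m_0>d/2$, $\mathcal F(\Psi)(\omega)\asymp(1+\|\omega\|_2^2)^{-m_0}$ on $\mathbb R^d$.
- **(C3)** For some $m>d/2$, $\mathcal F(\Phi)(\omega)\asymp(1+\|\omega\|_2^2)^{-m}$ on $\mathbb R^d$.
- **(C4)** The designs satisfy $h_n\lesssim n^{-1/d}$.
- **(C5)** The errors are sub-Gaussian: $\mathbb E\exp(\epsilon_k^2/c^2)<\infty$ for some $c>0$.

We fix an arbitrary $c_0>0$ and call $\mu$ *admissible* if $\mu\ge c_0n^{1-2m/d}$. Constants $C$, including those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $c_0$, the model, the conditions above and fixed smoothness exponents. They never depend on $n$, $\mu$, $\omega$ or the tail parameters $t,t_1,t_2$.

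## 4 Rates of convergence for misspecified Gaussian process regression

We begin with the deterministic estimate behind all the upper bounds. It is proved in Appendix B.

**Proposition 4.1 (Error on a plane wave).** *Suppose Conditions (C1), (C3) and (C4) hold. For every admissible $\mu$ and every $\omega\in\mathbb R^d$,*
$$
\|e_\omega-S_\mu e_\omega\|_{L_2(\Omega)}^2\lesssim\min\Big\{1,\ \frac{\mu}{n}(1+\|\omega\|_2^2)^m\Big\}.
$$

The next theorem covers oversmoothed and undersmoothed correlation functions at once. It is proved in Appendix C.

**Theorem 4.2 (Upper error bound).** *Suppose Conditions (C1)–(C5) hold and $\mu_m$ is admissible. Fix $s\in(d/2,m_0]$ with $s<m+d/2$. For all $n$ and all $t_1,t_2\ge1$, with probability at least $1-e^{-t_1^2}-e^{-t_2^2}$,*
$$
\|Z-\hat f_G\|_{L_2(\Omega)}^2\le C\Big(t_1^2\,(\mu_m/n)^{\frac{2s-d}{2m}}+t_2^2\,\mu_m^{-\frac d{2m}}n^{-(1-\frac d{2m})}\Big). \tag{4.1}
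$$

The following two corollaries are the case $s=m_0$; the exponents are checked in Appendix D. The first is Theorem 4.3 of Wang and Jing (2022), over its whole range of parameters and without the Matérn assumption.

**Corollary 4.3 (Oversmoothed correlation function).** *Suppose Conditions (C1)–(C5) hold, $m\ge m_0$, and $\mu_m\gtrsim n^{1-2m/d}$. For all $n\ge2$ and $t_1,t_2\ge1$, with probability at least $1-e^{-t_1^2}-e^{-t_2^2}$,*
$$
\|Z-\hat f_G\|_{L_2(\Omega)}^2\le C\Big((1+t_1)^2\,T+t_2^2\,\mu_m^{-\frac d{2m}}n^{-(1-\frac d{2m})}\Big),
$$
*where*
$$
T=\mu_m^{-\frac{m-m_0}m}q_n^{-\frac{(m-m_0)d}m}(\mu_m/n)^{1-\frac d{2m}}+\mu_m^{\frac{2m_0-d}{2m}}q_n^{\frac{(2m_0-d)d}{2m}} .
$$

The restriction $n\ge2$ serves only to define $q_n$. The second corollary contains their Corollaries 4.4 and 4.6, and does not assume that $h_n/q_n$ is bounded.

**Corollary 4.4 (Optimal rate without quasi-uniformity).** *Suppose Conditions (C1)–(C5) hold, $m>m_0-d/2$, and $\mu_m\asymp n^{1-m/m_0}$. For all $n$ and $t\ge0$, with probability at least $1-e^{-t}$,*
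$$
\|Z-\hat f_G\|_{L_2(\Omega)}^2\le C(1+t)\,n^{-\frac{2m_0-d}{2m_0}} .
$$

**Remark 1.** If $m\le m_0$, the choice $s=m$ in (4.1) gives the undersmoothed bound of Wang and Jing (2022, Theorem 4.5).

Our last result, proved in Appendix E, shows that the rate in Corollary 4.4 is optimal in mean square. It contains their Theorem 4.7.

**Theorem 4.5 (Lower error bound).** *Suppose Conditions (C1) and (C2) hold and the errors are uncorrelated with $Z$. For every design of $n$ points and every measurable $w:\Omega\to\mathbb R^n$,*
$$
\mathbb E\|Z-w^TY\|_{L_2(\Omega)}^2\gtrsim n^{-\frac{2m_0-d}{2m_0}},
$$
*with a constant independent of the design and of $w$.*

**Remark 2.** If the errors are Gaussian and independent of $Z$, the conditional mean of $Z(x)$ is linear in $Y$. The lower bound then holds for all predictors.

## 5 Relationship with the earlier proof

Both proofs start from the quantity $|e_\omega(x)-S_\mu e_\omega(x)|^2$. Wang and Jing fix $x$ and integrate over $\omega$. The high frequencies then produce a quadratic form in the weights $u_\mu(x)$, which they bound by the largest eigenvalue of a rescaled Matérn matrix. The separation radius and the Matérn assumption both enter at this step.

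We integrate over $x$ first. At high frequencies it then suffices to know that $S_\mu e_\omega$ is bounded in $L_2(\Omega)$. This follows from $\|e_\omega\|_n=1$, which holds however the design points cluster. Table 2 compares the steps.

| Task | Wang and Jing (2022) | This work |
|---|---|---|
| From the design to $\Omega$ | sampling inequality, cited | sampling inequality, proved |
| Low frequencies | pointwise variance bound via the Gagliardo–Nirenberg inequality | compare the fit with the wave |
| High frequencies | eigenvalue bound via packing and Bessel function estimates | compare the fit with zero |
| Noise | kernel ridge regression theorem via empirical processes | integrate the bound already obtained |
| Tails | Gaussian concentration and an empirical process tail bound | Jensen's inequality |

*Table 2: Ingredients of the two proofs of Corollary 4.3.*

## 6 Conclusions and discussion

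The upper bounds for misspecified Gaussian process regression all follow from the behavior of the predictor on plane waves. With a suitable regularization parameter, a fill distance of order $n^{-1/d}$ is enough for the optimal rate, so nearly coincident design points do not affect it.

The argument uses stationarity and the $L_2$ loss, and it gives no pointwise bounds. Wang and Jing also prove separate theorems on kernel ridge regression for deterministic functions. Our proof does not need those results, and we have not revisited them.

## References

Blu, T. and Unser, M. (1999). Quantitative Fourier analysis of approximation techniques: Part I. *IEEE Trans. Signal Process.*, 47:2783–2795.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 34:441–463.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

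Ito, K. and Takeuchi, T. (2009). The minimum value function for the Tikhonov regularization and its applications. arXiv:0910.4351.

Jetter, K., Stöckler, J. and Ward, J. D. (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.*, 68:733–747.

Kunisch, K. and Zou, J. (1998). Iterative choices of regularization parameters in linear inverse problems. *Inverse Problems*, 14:1247–1264.

Madych, W. R. and Potter, E. H. (1985). An estimate for multivariate interpolation. *J. Approx. Theory*, 43:132–139.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.*, 24:175–186.

Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Ritter, K. (1996). Almost optimal differentiation using noisy data. *J. Approx. Theory*, 86:293–309.

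Sanz-Alonso, D. (2026). Non-asymptotic analysis of Matérn regression: The roles of target and kernel lengthscales. arXiv:2608.22553.

Sanz-Alonso, D. and Yang, R. (2023). Gaussian process regression under computational and epistemic misspecification. arXiv:2312.09225.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer.

Tuo, R. and Wang, W. (2020). Kriging prediction with isotropic Matérn correlations: Robustness and experimental designs. *J. Mach. Learn. Res.*, 21. arXiv:1911.05570.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, W. and Jing, B.-Y. (2022). Gaussian process regression: Optimality, robustness, and relationship with kernel ridge regression. *J. Mach. Learn. Res.*, 23. arXiv:2104.09778.

Wang, W., Tuo, R. and Wu, C. F. J. (2020). On prediction properties of kriging: Uniform error bounds and robustness. *J. Amer. Statist. Assoc.*, 115:920–930.

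Wendland, H. (2004). *Scattered Data Approximation*. Cambridge University Press.

Wendland, H. and Rieger, C. (2005). Approximate interpolation with applications to selecting smoothing parameters. *Numer. Math.*, 101:729–748.

Wynne, G., Briol, F.-X. and Girolami, M. (2021). Convergence guarantees for Gaussian process means with misspecified likelihoods and smoothness. *J. Mach. Learn. Res.*, 22(123):1–40.

## Appendix A. Reproducing kernel Hilbert spaces, Sobolev spaces and sub-Gaussian variables

We use the following four standard facts.

**(F1) The native space** (Wendland, 2004, Theorem 10.12). Under (C3), the reproducing kernel Hilbert space of $\Phi$ on $\mathbb R^d$ is $H^m(\mathbb R^d)$, and its norm satisfies
$$
\|g\|_\Phi^2\asymp\int_{\mathbb R^d}|\mathcal F(g)(\zeta)|^2(1+\|\zeta\|_2^2)^m\,d\zeta .
$$
The same holds for $\Psi$ and $m_0$ under (C2).

**(F2) The representer theorem** (Rasmussen and Williams, 2006, Section 6.2). The function $S_\mu g$ minimizes $\|g-f\|_n^2+(\mu/n)\|f\|_\Phi^2$ over $f\in H^m(\mathbb R^d)$.

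Both facts extend to complex functions by separating real and imaginary parts.

**(F3) Polynomial approximation on a ball.** Let $|g|_{m,B}$ be the usual Sobolev seminorm. For integer $m$, its square is $\sum_{|\beta|=m}\int_B|\partial^\beta g|^2$. For $m=\ell+\theta$ with $\ell$ an integer and $0<\theta<1$, its square is
$$
\sum_{|\beta|=\ell}\int_B\int_B\frac{|\partial^\beta g(y)-\partial^\beta g(z)|^2}{\|y-z\|_2^{d+2\theta}}\,dy\,dz .
$$
Let $m>d/2$, let $g\in H^m(\mathbb R^d)$, and let $B$ be a ball of radius $\rho$. Then some polynomial $p$ of degree less than $m$ satisfies
$$
\sup_B|g-p|\le C_{d,m}\,\rho^{m-d/2}|g|_{m,B}.
$$
For $\rho=1$ this is the Bramble–Hilbert lemma (Dupont and Scott, 1980, Theorems 3.2 and 6.1) followed by the Sobolev embedding. The general case follows by scaling.

**(F4) Sub-Gaussian sums** (Vershynin, 2018, Proposition 2.6.1). Put $\|\xi\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{\xi^2/c^2}\le2\}$. Under (C5), $\|u^T\epsilon\|_{\psi_2}^2\lesssim\|u\|_2^2$ for all $u\in\mathbb R^n$.

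## Appendix B. Proof of Proposition 4.1

We need the following sampling inequality, which is proved in Appendix F.1.

**Lemma B.1.** *Suppose Conditions (C1) and (C3) hold. For every design and every $g\in H^m(\mathbb R^d)$,*
$$
\|g\|_{L_2(\Omega)}^2\lesssim nh_n^d\|g\|_n^2+h_n^{2m}\|g\|_\Phi^2 .
$$

Put $\lambda=\mu/n$. By (C4) and admissibility, $nh_n^d\lesssim1$ and $h_n^{2m}\lesssim\lambda$. The lemma therefore gives
$$
\|f\|_{L_2(\Omega)}^2\lesssim\|f\|_n^2+\lambda\|f\|_\Phi^2\qquad\text{for all }f\in H^m(\mathbb R^d). \tag{B.1}
$$

Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $\Omega$. Set $g=\chi e_\omega$ and $\hat g=S_\mu g=S_\mu e_\omega$. We have $\mathcal F(g)=\mathcal F(\chi)(\cdot-\omega)$ and $1+\|\zeta+\omega\|_2^2\le2(1+\|\zeta\|_2^2)(1+\|\omega\|_2^2)$. Hence, by (F1),
$$
\|g\|_\Phi^2\lesssim(1+\|\omega\|_2^2)^m. \tag{B.2}
$$
In (F2), compare the minimizer $\hat g$ with $f=0$ and with $f=g$. Since $\|g\|_n=1$,
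$$
\|g-\hat g\|_n^2+\lambda\|\hat g\|_\Phi^2\le\min\{1,\ \lambda\|g\|_\Phi^2\}. \tag{B.3}
$$

The first bound in (B.3) gives $\|\hat g\|_n\le2$ and $\lambda\|\hat g\|_\Phi^2\le1$. By (B.1), $\|\hat g\|_{L_2(\Omega)}\lesssim1$. As $|g|=1$ on $\Omega$, it follows that $\|g-\hat g\|_{L_2(\Omega)}^2\lesssim1$.

The second bound gives $\|g-\hat g\|_n^2\le\lambda\|g\|_\Phi^2$ and $\|g-\hat g\|_\Phi\le2\|g\|_\Phi$. By (B.1) and (B.2), $\|g-\hat g\|_{L_2(\Omega)}^2\lesssim\lambda(1+\|\omega\|_2^2)^m$. ∎

## Appendix C. Proof of Theorem 4.2

Tail bounds will come from the next lemma, which is proved in Appendix F.2.

**Lemma C.1.** *Let $W$ be a measurable real random field on $\Omega$ with $\|W(x)\|_{\psi_2}^2\le v(x)$ for an integrable function $v$. For all $t\ge0$,*
$$
\mathbb P\Big(\|W\|_{L_2(\Omega)}^2>(1+t)\int_\Omega v\Big)\le e^{-t}.
$$

**Step 1: The process term.** For $K\in\{\Psi,\Phi\}$, put $r_K(x)=(K(x-x_k))_k$, $R_K=(K(x_j-x_k))_{jk}$, and
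$$
J_K(\mu)=\int_\Omega\big(1-2u_\mu^Tr_K+u_\mu^TR_Ku_\mu\big)\,dx .
$$
Thus $\mathbb E\|Z-S_\mu Z\|_{L_2(\Omega)}^2=\sigma^2J_\Psi(\mu)$. Fourier inversion and Tonelli's theorem give
$$
J_K(\mu)=(2\pi)^{-d/2}\int_{\mathbb R^d}\|e_\omega-S_\mu e_\omega\|_{L_2(\Omega)}^2\,\mathcal F(K)(\omega)\,d\omega\ \ge0 .
$$

Let $(K,a)$ be either $(\Psi,s)$ or $(\Phi,m)$. In both cases $\mathcal F(K)(\omega)\lesssim(1+\|\omega\|_2^2)^{-a}$ and $d/2<a<m+d/2$. Let $\mu$ be admissible and put $\gamma=(n/\mu)^{1/(2m)}$. If $\gamma\ge1$, Proposition 4.1 yields
$$
J_K(\mu)\lesssim\gamma^{-2m}\int_{\|\omega\|_2\le\gamma}(1+\|\omega\|_2^2)^{m-a}d\omega+\int_{\|\omega\|_2>\gamma}\|\omega\|_2^{-2a}d\omega\lesssim\gamma^{d-2a}.
$$
If $\gamma<1$, it yields $J_K(\mu)\lesssim1\le\gamma^{d-2a}$. Therefore, uniformly over admissible $\mu$,
$$
J_\Psi(\mu)\lesssim(\mu/n)^{\frac{2s-d}{2m}},\qquad J_\Phi(\mu)\lesssim(\mu/n)^{1-\frac d{2m}}. \tag{C.1}
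$$

**Step 2: The noise term.** Define
$$
V(\mu)=\int_\Omega\big(1-r_m^T(R_m+\mu I_n)^{-1}r_m\big)\,dx,\qquad\text{so that}\qquad V'(\mu)=\int_\Omega\|u_\mu\|_2^2\,dx .
$$
Since $R_mu_\mu=r_m-\mu u_\mu$, we have $J_\Phi(\mu)=V(\mu)-\mu V'(\mu)$. This identity shows that $V'(\mu)\le V(\mu)/\mu$ and that $(V(\mu)/\mu)'=-J_\Phi(\mu)/\mu^2$. Also $V(\mu)/\mu\to0$ as $\mu\to\infty$. If $\mu$ is admissible, so is every $\tau\ge\mu$, and (C.1) gives
$$
\int_\Omega\|u_\mu\|_2^2\,dx\le\frac{V(\mu)}\mu=\int_\mu^\infty\frac{J_\Phi(\tau)}{\tau^2}\,d\tau\lesssim\mu^{-\frac d{2m}}n^{-(1-\frac d{2m})}. \tag{C.2}
$$

**Step 3: Tail bounds.** Put $W_1=Z-S_{\mu_m}Z$ and $W_2=u_{\mu_m}^T\epsilon$. A standard normal $\xi$ has $\mathbb Ee^{\xi^2/3}=\sqrt3<2$, so $\|W_1(x)\|_{\psi_2}^2\le3\,\mathbb EW_1(x)^2$. By (F4), $\|W_2(x)\|_{\psi_2}^2\le C\|u_{\mu_m}(x)\|_2^2$. By Lemma C.1 and a union bound, with probability at least $1-e^{-t_1^2}-e^{-t_2^2}$,
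$$
\|W_1\|_{L_2(\Omega)}^2\le3\sigma^2(1+t_1^2)J_\Psi(\mu_m),\qquad
\|W_2\|_{L_2(\Omega)}^2\le C(1+t_2^2)\int_\Omega\|u_{\mu_m}\|_2^2\,dx .
$$
Since $t_1,t_2\ge1$, (4.1) follows from (3.1), (C.1) and (C.2). ∎

## Appendix D. Proofs of Corollaries 4.3 and 4.4

In both corollaries $m_0<m+d/2$, so Theorem 4.2 applies with $s=m_0$.

*Corollary 4.3.* The open balls of radius $q_n\le\operatorname{diam}\Omega$ around the design points are disjoint and lie in a fixed bounded set. Hence $nq_n^d\lesssim1$. Keeping only the first term of $T$ and using $m\ge m_0$, we get
$$
T\ge(nq_n^d)^{-\frac{m-m_0}m}(\mu_m/n)^{\frac{2m_0-d}{2m}}\gtrsim(\mu_m/n)^{\frac{2m_0-d}{2m}} .
$$
The claim now follows from (4.1). ∎

*Corollary 4.4.* Since $m_0>d/2$, the choice $\mu_m\asymp n^{1-m/m_0}$ is admissible for a suitable $c_0$. It makes both rates in (4.1) of order $n^{-(2m_0-d)/(2m_0)}$. Take $t_1^2=t_2^2=1+t$ and use $2e^{-1-t}\le e^{-t}$. ∎

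## Appendix E. Proof of Theorem 4.5

Put $b(x)=\|\Psi(\cdot-x)-\sum_kw_k(x)\Psi(\cdot-x_k)\|_\Psi$. The mean squared error at $x$ is
$$
M(x)=\sigma^2b(x)^2+\sigma_\epsilon^2\|w(x)\|_2^2 .
$$
Fix a real $\eta\in C_c^\infty(\mathbb R^d)$ with $\eta(0)=1$. Let $\delta=n^{-1/(2m_0)}\le1$ and $g_x=\eta((\cdot-x)/\delta)$. The reproducing property and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
1&=\big(g_x(x)-w(x)^Tg_x(X)\big)+w(x)^Tg_x(X)\\
&\le b(x)\|g_x\|_\Psi+\|w(x)\|_2\|g_x(X)\|_2\le\sqrt{M(x)D(x)},
\end{aligned}\tag{E.1}
$$
where $D(x)=\sigma^{-2}\|g_x\|_\Psi^2+\sigma_\epsilon^{-2}\|g_x(X)\|_2^2$.

By (F1) and scaling, $\|g_x\|_\Psi^2\lesssim\delta^{d-2m_0}=n\delta^d$. For each $k$, $\int_\Omega g_x(x_k)^2dx\le\delta^d\|\eta\|_{L_2(\mathbb R^d)}^2$. Hence $\int_\Omega D\lesssim n\delta^d$. Integrating (E.1) and applying the Cauchy–Schwarz inequality once more, we obtain
$$
\operatorname{Vol}(\Omega)^2\le\int_\Omega M\int_\Omega D\lesssim n^{\frac{2m_0-d}{2m_0}}\,\mathbb E\|Z-w^TY\|_{L_2(\Omega)}^2 .
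$$
By (C1), $\operatorname{Vol}(\Omega)>0$, which completes the proof. ∎

## Appendix F. Proofs of auxiliary lemmas

### F.1 Proof of Lemma B.1

Let $\mathcal P$ be the space of polynomials of degree less than $m$. Let $\mathcal C$ be any cone of half-angle $\alpha$ and radius $\rho$, and let $B$ be the closed ball of radius $2\rho$ around its vertex. There is $L=L(d,m,\alpha)\ge1$ such that
$$
\sup_B\|\nabla p\|_2\le\frac L\rho\sup_{\mathcal C}|p|\qquad\text{for all }p\in\mathcal P. \tag{F.1}
$$
Indeed, for one cone of radius $1$ this holds because $\sup_{\mathcal C}|p|$ is a norm on the finite-dimensional space $\mathcal P$. Isometries and dilations give the general case.

Take $\rho=2Lh_n$. If $\rho>\mathcal R$, then $h_n\gtrsim1$, and the lemma follows from $\|g\|_{L_2(\Omega)}\lesssim\|g\|_\Phi$. So assume $\rho\le\mathcal R$.

Fix $x\in\Omega$. By (C1), there is a cone $\mathcal C_x\subset\Omega$ with vertex $x$ and radius $\rho$. Let $B_x$ be the corresponding ball, and let $p$ be the polynomial that (F3) provides for $g$ on $B_x$. Let $z$ maximize $|p|$ on $\mathcal C_x$, and choose a design point $x_k$ within distance $h_n$ of $z$. Then $x_k\in B_x$, and (F.1) gives $|p(z)-p(x_k)|\le|p(z)|/2$. Consequently $|p(x)|\le|p(z)|\le2|p(x_k)|$, and so
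$$
|g(x)|\le2|g(x_k)|+3\sup_{B_x}|g-p| .
$$
By (F3), it follows that
$$
|g(x)|^2\lesssim\sum_{j:\,x_j\in B_x}|g(x_j)|^2+h_n^{2m-d}|g|_{m,B_x}^2 .
$$
Now integrate over $x\in\Omega$. A given point, or pair of points, lies in $B_x$ only for $x$ in a set of volume at most $Ch_n^d$. Tonelli's theorem therefore gives
$$
\|g\|_{L_2(\Omega)}^2\lesssim h_n^d\sum_{j=1}^n|g(x_j)|^2+h_n^{2m}|g|_{m,\mathbb R^d}^2 .
$$
Finally, $|g|_{m,\mathbb R^d}\lesssim\|g\|_\Phi$ by Plancherel's theorem and (F1). ∎

### F.2 Proof of Lemma C.1

We may assume $v>0$, by adding a positive constant to $v$ and letting it decrease to zero. Put $\bar v=\int_\Omega v$. Jensen's inequality for the probability density $v/\bar v$ gives
$$
\mathbb E\exp\Big(\frac{\|W\|_{L_2(\Omega)}^2}{\bar v}\Big)\le\int_\Omega\mathbb E\exp\Big(\frac{W(x)^2}{v(x)}\Big)\frac{v(x)}{\bar v}\,dx\le2 .
$$
By Markov's inequality, the probability in the lemma is at most $2e^{-1-t}\le e^{-t}$. ∎
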